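\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ent}{\mathsf h}
\newcommand{\av}{\mathrm{av}}
\newcommand{\wh}{\widehat}

\begin{document}
\title[Data requirements of modularized Koopman models]{Sharp data requirements for modularized approximation of the Koopman generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modularized Extended Dynamic Mode Decomposition learns a Koopman model for each of $s$ interconnected subsystems and couples the results. For dense networks, its data requirement has been estimated to be quadratic in $s$. We determine how far this can be reduced. We consider linearly coupled nonlinear subsystems with bounded total gains, a fixed dictionary and horizon, and experiments chosen in advance. The estimation error is averaged over the subsystems and maximized over admissible initial states. For a small fixed tolerance and noise-free data, the optimal total number of experiments has order $s^2$ for unit-vector inputs and for snapshots of the whole network. It has order $s^{3/2}\sqrt{\log s}$ for independent uniform inputs, and order $s\log s$ for freely chosen inputs. The upper bounds are attained by modularized bilinear models on arbitrary digraphs. The lower bounds hold for every estimator, already for acyclic linear networks. For freely chosen inputs and Gaussian noise of known level $\sigma\le1$, the order is $s(1+(s\sigma)^{2/3}+s\sigma^2)$ up to logarithmic factors.
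\end{abstract}
\maketitle

\section{Introduction}

\noindent The Koopman framework describes a nonlinear system by its linear action on observables. Extended Dynamic Mode Decomposition (EDMD; \cite{WKR}) and its generator variant \cite{Klus} estimate this action on a finite dictionary. Their error consists of a projection error, caused by the dictionary, and an estimation error, caused by the finite sample. For bounds on the latter we refer to \cite{Nuske,Fassler}, and for the choice of inputs in control-affine systems to \cite{Schmitz}.

Several variants of EDMD exploit an interconnection structure, among them sparse EDMD \cite{SK}, localized EDMD \cite{Tellez} and the identification method of \cite{AM} for sparse networks. Our starting point is the modularized generator EDMD (mgEDMD) of Guo, Schaller, Worthmann and Streif \cite{GSWS}. There, each subsystem is sampled with the states of its in-neighbours set to zero or to a unit vector, and the resulting bilinear models are coupled. For $s$ fully interconnected subsystems, \cite[Section 3.1]{GSWS} arrives at a data requirement quadratic in $s$. Estimation error bounds are proved in \cite[Section 4]{GSWS} for acyclic digraphs and under weak-coupling or small-gain conditions. No lower bound is given.

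Dense networks have also been studied outside the Koopman framework. It is observed in \cite{PVM} that a particular trajectory may be predicted well from a wrong topology. Symmetric linear systems can be estimated from $\mathcal O(\log s)$ observations up to a fixed entrywise error \cite{VLV}, but such an error does not control the summed influence of $s$ neighbours. Undirected graphs can be sparsified from linear sketches \cite{AGM}, and limitations of one-sided matrix--vector products are discussed in \cite{SWYZ}. For a single vector, closely related problems are $\ell_1$-sampling \cite{AKO,JW}, the estimation of linear functionals in sparse regression \cite{CG}, and randomized recovery \cite{DIPW,KNW,KW}. We are not aware of an earlier subquadratic bound, or of matching lower bounds, for predicting dense directed networks uniformly over their initial states.

\subsection{Contribution}
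We consider networks in which the total incoming and outgoing gain of each subsystem is bounded. We bound the estimation error per subsystem, simultaneously for all admissible initial states. For a small fixed tolerance and noise-free experiments chosen in advance, we obtain the following orders, each with matching upper and lower bounds.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Experiments & per subsystem & in total\\ \hline
unit-vector inputs, as in \cite[Algorithm 1]{GSWS} & $s$ & $s^2$\\
snapshots of the whole network & $s$ & $s^2$\\
independent uniform inputs & $\sqrt{s\log s}$ & $s^{3/2}\sqrt{\log s}$\\
freely chosen inputs & $\log s$ & $s\log s$\\ \hline
\end{tabular}
\end{center}
Thus no estimator improves the quadratic count with the experiments of \cite{GSWS}, while other inputs reduce the data per subsystem exponentially. The second and fourth rows show that modular experiments outperform every method trained on snapshots. For freely chosen inputs we also determine the dependence on the tolerance over a wide range and, up to logarithms, on the noise level.

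The saving does not come from identifying the subsystems, which still takes order $s^2$ experiments (Proposition~\ref{prop:adaptive}). A learned module may be badly wrong on some inputs. Because the modules are excited independently, however, no state of the network misleads many of them at once.

\subsection{Organization of the article}
Section~\ref{sec:setting} contains the setting and the main results. Section~\ref{sec:arch} constructs the learning architecture, whose error is bounded in Section~\ref{sec:upper}. The lower bounds follow in Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists open questions. Auxiliary results are collected in the appendix.

\subsection{Nomenclature}
We write $[a:b]=[a,b]\cap\mathbb Z$. The one-norm and its induced matrix norm are denoted by $\|\cdot\|$, the Euclidean norm by $|\cdot|$, and the Frobenius norm by $\|\cdot\|_F$. The symbol $\one$ denotes an indicator or the all-ones vector, and $\succeq$ is the semidefinite order. We use $I$ for mutual information, $\ent$ for differential entropy, and $J$ for the trace of the Fisher information matrix with respect to translations. Constants $c,C>0$ may change from line to line. They depend only on the local dimension $d$, the dictionary $\Phi$ and the horizon $T$.

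\section{Modularized Koopman models and their data requirements}\label{sec:setting}

\subsection{Interconnected systems and compressed generators}
Let $\X=[-1,1]^d$ and $n=sd$. As in \cite{GSWS}, we study
\begin{equation}\label{eq:net}
\dot x_i=f_i(x_i)+\sum_{j\ne i}G_{ij}(x_i)x_j=:f_i(x_i)+G_i(x_i)x,\qquad i\in[1:s],
\end{equation}
with Lipschitz maps $f_i:\X\to\R^d$ and $G_{ij}:\X\to\R^{d\times d}$, and $G_{ii}=0$. Let $\gamma_{ij}$ be the maximum over $\X$ of the sum of the moduli of the entries of $G_{ij}$.

\begin{ass}\label{ass}
For all $i$, we have $\max_\X\|f_i\|\le1$, $\sum_j\gamma_{ij}\le1$ and $\sum_j\gamma_{ji}\le1$.
\end{ass}

The horizon $T>0$ is arbitrary, so the value $1$ only fixes the unit of time. Degrees, cycles and the signs of the couplings are unrestricted.

We fix a dictionary $\Phi\in C^1(\X;\R^N)$ with linearly independent components that include the constant $1$ and the coordinate maps. Let $P$ select the coordinates, so that $P\Phi(\xi)=\xi$. With $\xi$ uniform on $\X$ and $\Gamma=\E\,\Phi(\xi)\Phi(\xi)^\top$, the compression of the $i$-th generator for the input $u\in\R^n$ is
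\[
L_i^u=\E\big[D\Phi(\xi)\,(f_i(\xi)+G_i(\xi)u)\,\Phi(\xi)^\top\big]\Gamma^{-1}.
\]
The infinite-data limit of mgEDMD is the coupled bilinear model
\begin{equation}\label{eq:comp}
\dot z_i=L_i^{x}z_i,\qquad x_i=Pz_i,\qquad z_i(0)=\Phi(x_i^0).
\end{equation}
From now on, $x(t;x^0)$ denotes its output. We call $(t,x^0)\in[0,T]\times\X^s$ \emph{admissible} if the solution exists and its output remains in $\X^s$ on $[0,t]$. The estimation error of a predictor $\wh x$ is
\[
\err=\sup_{(t,x^0)\text{ admissible}}\ \frac1s\sum_{i=1}^s\|x_i(t;x^0)-\wh x_i(t;x^0)\|.
\]
This is the error of \cite[Section 4]{GSWS}, divided by $s$ and maximized over initial states. Like that work, we do not bound the projection error. It vanishes in all examples used for our lower bounds.

\subsection{Experiments and main results}
An \emph{experiment} on subsystem $i$ consists of a local state $\xi\in\X$ and an input $u\in\X^s$. It returns
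\[
f_i(\xi)+G_i(\xi)u+\sigma g,
\]
where $\sigma\in[0,1]$ is known and $g$ is a fresh standard Gaussian vector. For $\sigma=0$, this is equivalent to one data point of generator EDMD.

A \emph{method with budget} $m\ge1$ selects at most $m$ experiments per subsystem, possibly at random, before seeing any data. This selection is its \emph{design}. It then computes a predictor from the data of all subsystems by any measurable rule. We distinguish four classes of designs.
\begin{itemize}
\item \emph{unit}: every input is zero or a standard unit vector.
\item \emph{snap}: for some $x^1,\dots,x^m\in\X^s$, the experiments on subsystem $i$ are $(x_i^l,x^l)$.
\item \emph{unif}: apart from prescribed zero inputs, all inputs of all subsystems are independent and uniform on $\X^s$.
\item \emph{free}: there is no restriction.
\end{itemize}
Local states may be repeated. For each class, let $m_\bullet(s,\eps)$ be the least budget with which some method achieves $\E\err\le\eps$ for every network satisfying Assumption~\ref{ass}. In the following, $\eps_0>0$ is sufficiently small and $s_0$ is sufficiently large, depending only on $d$, $\Phi$ and $T$.

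\begin{thm}\label{thm:main}
Let $\sigma=0$, $s\ge s_0$ and $0<\eps\le\eps_0$. Then
\begin{gather*}
cs\le m_{\rm unit}(s,\eps)\le C\eps^{-2}s,\qquad cs\le m_{\rm snap}(s,\eps)\le C\eps^{-2}s,\\
c\sqrt{s\log s}\le m_{\rm unif}(s,\eps)\le C\eps^{-2}\sqrt{s\log s},\\
c\log s\le m_{\rm free}(s,\eps)\le C\eps^{-2}\log s.
\end{gather*}
If in addition $\eps\ge s^{-1/2}$, then $m_{\rm free}(s,\eps)\ge c\,\eps^{-2}\log(2s\eps^2)$.
\end{thm}

In particular, for each fixed $\eta>0$, the order of $m_{\rm free}$ is exactly $\eps^{-2}\log s$ when $s^{-1/2+\eta}\le\eps\le\eps_0$. The choice $\eps=s^{-1/2}$ shows that order $s^2$ experiments are necessary if the unnormalized one-norm of the error is to be at most $\sqrt s$.

\begin{thm}\label{thm:noise}
Let $0<\sigma\le1$, $s\ge s_0$, $0<\eps\le\eps_0$, and set $\mu=\log s+(s\sigma)^{2/3}+s\sigma^2$. Then
\[
c\mu\le m_{\rm free}(s,\eps)\le C\eps^{-2}\mu\log^2s.
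\]
\end{thm}

For fixed $\eps$ and $\sigma=s^{-\beta}$, the exponent of $s$ is therefore $1-2\beta$ for $0\le\beta\le1/4$, then $2(1-\beta)/3$ for $1/4\le\beta\le1$, and zero for $\beta\ge1$.

\section{A randomized EDMD architecture for dense interconnections}\label{sec:arch}

\subsection{Learning modules from row samplers}
By Assumption~\ref{ass}, each row of $G_i(\xi)$ has one-norm at most one. We replace it by an unbiased random substitute. A \emph{row sampler of cost $R$} consists of random inputs $u^1,\dots,u^R\in[-1,1]^n$, chosen in advance, and a rule that computes $\wh a\in\R^n$ from the responses $\langle a,u^\rho\rangle+\sqrt2\sigma g_\rho$, with independent standard Gaussians $g_\rho$. We require
\begin{equation}\label{eq:sampler}
\E\,\wh a=a,\qquad \E\langle\wh a,w\rangle^2\le C\qquad\text{for all }\|a\|\le1,\ w\in[-1,1]^n.
\end{equation}

\begin{alg}[Randomized mgEDMD]\label{alg}
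Let a row sampler and $M\in\mathbb N$ be given. Steps 1--3 are performed independently for each $i\in[1:s]$.
\begin{enumerate}
\item Draw $\xi^1,\dots,\xi^M$ independently and uniformly from $\X$.
\item At each $\xi^l$, let $\wh f^{\,l}$ be the response to the zero input. Draw fresh sampler inputs, and subtract from each response a fresh response to the zero input. Apply the sampler to each of the $d$ components to obtain $\wh G^l\in\R^{d\times n}$, and set its $i$-th block to zero.
\item Set $\wh L_i^u=\frac1M\sum_{l=1}^MD\Phi(\xi^l)(\wh f^{\,l}+\wh G^lu)\Phi(\xi^l)^\top\Gamma^{-1}$.
\item With $\operatorname{sat}$ denoting componentwise clipping to $[-1,1]$, couple the modules by
\begin{equation}\label{eq:surr}
\dot{\wh z}_i=\wh L_i^{\wh x}\wh z_i,\qquad \wh x_i=\operatorname{sat}(P\wh z_i),\qquad \wh z_i(0)=\Phi(x_i^0).
\end{equation}
\end{enumerate}
\end{alg}

The budget is $M(2R+1)$. The matrix $\Gamma$ depends only on the dictionary, and the digraph need not be known. Because of the clipping, the right-hand side of \eqref{eq:surr} grows at most linearly, so its solutions exist globally.

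\subsection{A sampler of logarithmic cost}
Our first sampler uses heavy-tailed weights as in precision sampling \cite{AKO}, random signs as in \cite{CCF}, and a randomized telescoping sum as in \cite{RG}. The $\ell_1$-samplers of \cite{AKO,JW} may report failure and estimate values only approximately. We average over different rows $G_i(\xi^l)$ and therefore want exact unbiasedness. We obtain it from two exchangeable batches and a threshold that is independent of the weight of the coordinate being tested.

\begin{lem}\label{lem:log}
For $\sigma=0$ and $n\ge2$, there is a row sampler of cost $\mathcal O(\log n)$. For $\|a\|\le1$, it satisfies $\E\|\wh a\|^2\le C$, and the expected number of nonzero entries of $\wh a$ is at most $C$.
\end{lem}

\begin{proof}
\emph{Construction.} Let $Q=\lceil\log_2n\rceil$ and $R=\lceil C\log n\rceil$. Put $p_\ell=2^{-\ell-1}$ for $0\le\ell<Q$ and $p_Q=2^{-Q}$. One \emph{trial} proceeds as follows.

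Independently for each $j$, draw a level $\Lambda_j$ with law $(p_\ell)$, and let $(w_j^1,w_j^2)$ be the pair $(2^{\Lambda_j},2^{\Lambda_j-1})$ in uniformly random order. For $b\in\{1,2\}$ and $\rho\in[1:R]$, use independent uniform signs $\delta^b_{\rho j}$ to measure
\[
Y_\rho^b=\sum_j\delta_{\rho j}^bw_j^ba_j.
\]
After scaling by $2^{-Q}$, these inputs lie in the cube. Let $y_j^b$ and $V_j^b$ be the empirical mean and standard deviation of $(\delta^b_{\rho j}Y^b_\rho)_\rho$, both with normalization $1/R$. Set $\tau_j=\max_bV_j^b$. Write $y_j^+$ for the mean from the batch in which $j$ has the larger weight, and $y_j^-$ for the other one. Define
\[
\phi_{-1}=0,\qquad \phi_\ell(y,\tau)=2^{-\ell}y\,\one_{\{|y|>\tau\}}\quad(0\le\ell<Q),\qquad \phi_Q(y,\tau)=2^{-Q}y,
\]
and
\[
\tilde a_j=p_{\Lambda_j}^{-1}\big[\phi_{\Lambda_j}(y_j^+,\tau_j)-\phi_{\Lambda_j-1}(y_j^-,\tau_j)\big].
\]
Run five independent trials. For each $j$, let $\wh a_j$ be the value $\tilde a_j$ from the first trial in which $\tau_j$ is smallest. The cost is $10R$.

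\emph{Unbiasedness.} Within one trial,
\[
\delta^b_{\rho j}Y_\rho^b=w_j^ba_j+Z^b_{\rho j},\qquad Z^b_{\rho j}=\delta^b_{\rho j}\sum_{j'\ne j}\delta^b_{\rho j'}w^b_{j'}a_{j'}.
\]
Hence $y_j^b=w_j^ba_j+W_j^b$, where $W_j^b$ and $V_j^b$ are the empirical mean and standard deviation of $(Z^b_{\rho j})_\rho$. The triple $(W_j^1,W_j^2,\tau_j)$ is independent of $(w_j^1,w_j^2)$. Its law is invariant under exchanging the first two entries, and under negating them. With $\mu_\ell=\E[\phi_\ell(2^\ell a_j+W_j^1,\tau_j)\mid\tau_j]$, we get
\[
\E[\tilde a_j\mid\tau_j]=\sum_{\ell=0}^Q(\mu_\ell-\mu_{\ell-1})=\mu_Q=a_j.
\]
Conditioning on the five values of $\tau_j$ gives $\E\wh a_j=a_j$.

\emph{Size of the entries.} Let $\omega_j=\max_b|W_j^b|$. We have $2^{-\ell}/p_\ell\le2$ and $|y_j^+-2y_j^-|\le3\omega_j$. If $\Lambda_j=0$, then $|\tilde a_j|\le2|a_j|+2\omega_j$. Let $\Lambda_j\ge1$. If neither term of $\tilde a_j$ is removed by its threshold, then $|\tilde a_j|\le6\omega_j$. If exactly one is removed, then $|\tilde a_j|\le2(2\tau_j+3\omega_j)$. In all cases,
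\begin{equation}\label{eq:entry}
|\tilde a_j|\le2|a_j|+4\tau_j+6\omega_j.
\end{equation}
Moreover, $\tilde a_j=0$ unless $\Lambda_j=Q$ or $|y_j^b|>V_j^b$ for some $b$.

Given the weights, the $Z^b_{\rho j}$, $\rho\in[1:R]$, are independent Rademacher sums of variance $\beta_{jb}^2=\sum_{j'\ne j}(w^b_{j'}a_{j'})^2$. By the inequalities of Hoeffding and Bernstein, the bounds
\[
|W_j^b|\le\tfrac14\beta_{jb},\qquad \tfrac12\beta_{jb}^2\le\tfrac1R\textstyle\sum_\rho(Z^b_{\rho j})^2\le2\beta_{jb}^2
\]
hold for all $j$, $b$ and all trials, outside an event of probability $40ne^{-cR}\le n^{-4}$.

Suppose that they hold. Then $\beta_{jb}/2\le V_j^b\le\sqrt2\beta_{jb}$ and $\omega_j\le\tau_j$. If $|y_j^b|>V_j^b$, then $|w_j^ba_j|>\beta_{jb}/4$, so $(w_j^ba_j)^2$ exceeds $1/17$ of $\sum_{j'}(w^b_{j'}a_{j'})^2$. At most $16$ indices per batch have this property.

Let $\nu$ count the occurrences of level $Q$ in the five trials, and let $B$ be the minimum over the trials of $|(2^{\Lambda_j}a_j)_j|$. Then $\wh a$ has at most $160+\nu$ nonzero entries, and each selected $\tau_j$ is at most $\sqrt2B$. By \eqref{eq:entry},
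\begin{equation}\label{eq:size}
\|\wh a\|\le2+15B(160+\nu).
\end{equation}

\emph{Moments.} The variable $\nu$ is binomial with mean at most $5$. In one trial,
\[
\bbP\big(|(2^{\Lambda_j}a_j)_j|>t\big)\le\sum_j\sum_{\ell\ge0}2^{-\ell}\min\{1,4^\ell a_j^2/t^2\}\le4\|a\|/t.
\]
Thus $\bbP(B>t)\le(4/t)^5$ and $\E B^4\le C$. By Cauchy--Schwarz, the right-hand side of \eqref{eq:size} has bounded second moment. On the exceptional event, $|Y_\rho^b|\le2n$ gives $\|\wh a\|\le12n^2$, which contributes at most $144$. This proves all claims.
\end{proof}

\subsection{Samplers for uniform inputs and for noisy data}
The second construction combines recursive subsampling \cite{BO} with a debiasing step as in \cite{ZZ}.

\begin{lem}\label{lem:halving}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For $\sigma=0$, there is a row sampler of cost $\mathcal O(\sqrt{n\log n})$ with independent uniform inputs.
\item[(b)] For $0<\sigma\le1$, there is a row sampler of cost $\mathcal O\big((\log n+(n\sigma)^{2/3}+n\sigma^2)\log^2n\big)$.
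\end{enumerate}
\end{lem}

\begin{proof}
Fix integers $k\ge6\log n$ and $Q\ge0$ with $2^Q\le n$, and let $R=\lceil Ck\log n\rceil$. Starting from $S_0=[1:n]$, form $S_{\ell+1}$ by retaining each element of $S_\ell$ independently with probability $1/2$. Put $a^\ell=a\one_{S_\ell}$.

The variables $\one_{\{j\in S_\ell\}}\min\{1,k2^\ell|a_j|\}$ are independent, and their sum has mean at most $k$. By Chernoff's bound, the sum is at most $3k$ with probability at least $1-e^{-k}$. In that case, $a^\ell$ is within one-norm distance $3\cdot2^{-\ell}$ of a $3k$-sparse vector.

For each $\ell\in[0:Q]$, use $R$ fresh inputs that are uniform on the coordinates in $S_\ell$ and zero elsewhere. The noise vector has length at most $3\sigma\sqrt R$ with probability at least $1-e^{-k}$. Apply Lemma~\ref{lem:known}(a) with sparsity $3k$ and $\eta=3\sigma$, taking zero if the program is infeasible. Restrict the result to $S_\ell$, project it onto the Euclidean unit ball, and call it $h^\ell$. The residual $r^\ell=h^\ell-a^\ell$ always satisfies $|r^\ell|\le2$. Outside an event of probability $3e^{-k}\le6n^{-3}/k$, it satisfies
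\begin{equation}\label{eq:pilot}
|r^\ell|^2\le C(4^{-\ell}/k+\sigma^2).
\end{equation}
Take $R$ further such inputs $u^\rho$ on $S_Q$, with responses $y_\rho$, and set
\[
\tilde a=h^Q+\frac3R\sum_\rho(y_\rho-\langle h^Q,u^\rho\rangle)u^\rho,\qquad
\wh a=\sum_{\ell<Q}2^\ell(h^\ell-2h^\ell\one_{S_{\ell+1}})+2^Q\tilde a.
\]
The cost is $(Q+2)R$, and
\[
\wh a-a=\sum_{\ell<Q}2^\ell(r^\ell-2r^\ell\one_{S_{\ell+1}})+2^Q(\tilde a-a^Q).
\]
Revealing the sets and data level by level shows that the summands are martingale differences. In particular, $\E\wh a=a$. Test them against $w\in[-1,1]^n$. The $\ell$-th conditional variance is at most $4^\ell|r^\ell|^2$. The last one is at most $C4^Q|S_Q|(|r^Q|^2+\sigma^2)/R$, by Cauchy--Schwarz and $\E\langle u^\rho,v\rangle^4\le|v|^4$. Using \eqref{eq:pilot} and $\E|S_Q|=n2^{-Q}$, we obtain
\begin{equation}\label{eq:var}
\E\langle\wh a-a,w\rangle^2\le C\Big(Q+\frac n{2^QR}\Big)\Big(\frac1k+4^Q\sigma^2\Big).
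\end{equation}

For (a), take $Q=0$ and $k=\lceil6\log n+\sqrt{n/\log n}\rceil$. Then \eqref{eq:var} is bounded.

For (b), take $k=\lceil6\log n+(n\sigma)^{2/3}+n\sigma^2\rceil$. If $k\sigma^2\ge1$, choose $Q=0$, so that \eqref{eq:var} is at most $Cn\sigma^2/k\le C$. Otherwise, choose the largest $Q$ with $2^Q\le\min\{n,1/(\sigma\sqrt k)\}$. Then \eqref{eq:var} is at most $C(Q/k+k^{-2}+n\sigma k^{-3/2})\le C$.
\end{proof}

\section{Finite-data error bounds for randomized generator EDMD}\label{sec:upper}

\noindent Property \eqref{eq:sampler} concerns one input at a time. In the coupled model, the inputs depend on the learned modules. The quantity to control is therefore
\[
\Delta=\max_{u\in\X^s}\frac1s\sum_{i=1}^s\|\wh L_i^u-L_i^u\|,
\]
in which all modules receive the same input.

\begin{lem}\label{lem:stab}
Under Assumption~\ref{ass}, the model \eqref{eq:surr} satisfies $\err\le C\Delta$.
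\end{lem}

\begin{proof}
For $u,u'\in\X^s$, we have $\|L_i^u\|\le C$ and $\|L_i^u-L_i^{u'}\|\le C\sum_j\gamma_{ij}\|u_j-u_j'\|$. Thus $\|z_i\|\le C$ along an admissible trajectory. Let $e_i=\min\{1,\|\wh z_i-z_i\|\}$. The clipping gives $\|\wh x_i-x_i\|\le2d\,e_i$.

Where $e_i<1$, we have $\|\wh z_i\|\le C$. Since
\[
\tfrac{\mathrm d}{\mathrm dt}(\wh z_i-z_i)=(\wh L_i^{\wh x}-L_i^{\wh x})\wh z_i+(L_i^{\wh x}-L_i^x)\wh z_i+L_i^x(\wh z_i-z_i),
\]
it follows that, almost everywhere on this set,
\[
\dot e_i\le C\Big(\|\wh L_i^{\wh x}-L_i^{\wh x}\|+\sum_j\gamma_{ij}e_j+e_i\Big).
\]
The same holds almost everywhere on $\{e_i=1\}$, where $\dot e_i=0$. Because $\sum_i\gamma_{ij}\le1$, the mean $e=\frac1s\sum_ie_i$ satisfies $\dot e\le C(\Delta+e)$ and $e(0)=0$. Gronwall's inequality finishes the proof.
\end{proof}

\begin{prop}\label{prop:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} with any row sampler satisfies $\E\err\le CM^{-1/2}$.
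\end{prop}

\begin{proof}
Fix one of the $N^2$ matrix positions, and write the corresponding entry of $\wh L_i^u-L_i^u$ as $\alpha_i+\langle E_i,u\rangle$. For fixed $u\in\X^s$, it is an average of $M$ independent centred variables of bounded variance, by \eqref{eq:sampler}. Hence $\E\alpha_i^2\le C/M$ and $\E\langle E_i,u\rangle^2\le C/M$. Averaging over $u\in\{\pm1\}^n$ gives $\E|E_i|^2\le C/M$.

The vectors $E_1,\dots,E_s$ are independent. Let $\delta_i$ be independent uniform signs. Symmetrization and the contraction principle for $t\mapsto|t|$ (see \cite[Lemma 6.3 and Theorem 4.12]{LT}) yield
\begin{align*}
\E\max_{u\in\X^s}\sum_i|\langle E_i,u\rangle|
&\le\max_{u\in\X^s}\sum_i\E|\langle E_i,u\rangle|+4\,\E\Big\|\sum_i\delta_iE_i\Big\|\\
&\le CsM^{-1/2}+4\sqrt n\Big(\sum_i\E|E_i|^2\Big)^{1/2}\le CsM^{-1/2}.
\end{align*}
Summing over the matrix positions gives $\E\Delta\le CM^{-1/2}$, and Lemma~\ref{lem:stab} applies.
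\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:noise}]
Take $M=\lceil C\eps^{-2}\rceil$. Lemmas~\ref{lem:log} and~\ref{lem:halving} cover the classes \emph{free} and \emph{unif}. For \emph{unit}, the $n$ unit vectors form an exact sampler.

For \emph{snap}, draw $M$ independent uniform points $x^l\in\X^s$. Supplement each by $n$ snapshots that differ from it in one coordinate each. These determine $f_i(x_i^l)$ and $G_i(x_i^l)$ for all $i$. The points $\xi^l=x_i^l$ are independent across subsystems, so Proposition~\ref{prop:upper} applies again.
\end{proof}

With the sampler of Lemma~\ref{lem:log}, the learned digraph has $\mathcal O(s\eps^{-2})$ arcs in expectation, even when the true digraph is complete.

\section{Lower bounds on the amount of data}\label{sec:lower}

\noindent All lower bounds use networks of one type. Let $s/4\le p\le s/2$, and let $\mathcal A_p$ be the set of $p\times p$ matrices whose absolute row and column sums are at most one. Designate $p$ subsystems as sources and $p$ others as sinks. For $A\in\mathcal A_p$, the first coordinate of sink $i$ obeys
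\[
\dot x_{i,1}=\sum_{\text{sources }j}a_{ij}x_{j,1},
\]
and all other coordinates are constant. This acyclic network satisfies Assumption~\ref{ass}. Since the dictionary contains the constant and the coordinates, \eqref{eq:comp} reproduces its trajectories exactly.

An experiment on sink $i$ measures a linear functional of the $i$-th row of $A$. Other experiments carry no information. Start the sinks at zero and the sources at $w\in\{\pm1\}^p$. This is admissible up to $t_0=\min\{1,T\}$, when the sinks reach $t_0Aw$. Write their predicted values as $t_0\wh F(w)$. For maps $F:\{\pm1\}^p\to\R^p$, including matrices, define
\[
\|F\|_\square=\frac1p\max_w\|F(w)\|,\qquad \|F\|_\av=\frac1{p\,2^p}\sum_w\|F(w)\|.
\]
A method with expected error at most $\eps$ then satisfies
\begin{equation}\label{eq:red}
\E\|\wh F-A\|_\av\le\E\|\wh F-A\|_\square\le\eps':=4\eps/t_0\qquad\text{for all }A\in\mathcal A_p.
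\end{equation}

Knowledge of the digraph would not help. Replacing $A$ by $(A+A^\circ)/2$, for a known generic $A^\circ\in\mathcal A_p$, makes the digraph in each example below almost surely complete bipartite and changes only constants.

\subsection{Lower bounds for freely chosen inputs}
An exact real measurement can carry arbitrarily many bits. We limit the useful ones by superposing geometrically decaying copies of a random network. This device comes from sparse recovery \cite{DIPW}, and \eqref{eq:selfsim} below is a simple instance of the entropy formula for self-similar measures, cf.\ \cite{FH}.

\begin{prop}\label{prop:free}
If $\sigma=0$ and $s^{-1/2}\le\eps\le\eps_0$, then $m_{\rm free}(s,\eps)\ge c\,\eps^{-2}\log(2s\eps^2)$.
\end{prop}

\begin{proof}
Set $k=\lfloor(32\eps')^{-2}\rfloor\ge1$, $q=\lfloor s/(2k)\rfloor$ and $p=kq$. Then $q\ge4096s\eps^2\ge4096$ and $s/4\le p\le s/2$. Let $D$ be a $k\times k$ array of independent uniform $q\times q$ permutation matrices. Let $\theta=1/20$, and let $W$ be an independent matrix with independent entries uniform on $[-\theta/p,\theta/p]$. For independent copies $(D_r,W_r)$, put
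\[
X_r=D_r/k+W_r,\qquad A=\frac12\sum_{r\ge0}\theta^rX_r\in\mathcal A_p.
\]
Since $\|D/k\|_\av\le k^{-1/2}$ and $\|W\|_\av\le\theta k^{-1/2}$, we have $\|2A-D_0/k\|_\av\le\frac{2\theta}{1-\theta}k^{-1/2}<\frac18k^{-1/2}$. By \eqref{eq:red} and Markov's inequality,
\begin{equation}\label{eq:close}
\|2\wh F-D_0/k\|_\av<\tfrac14k^{-1/2}
\end{equation}
with probability at least $1/2$. We fix the internal randomness of the method so that this remains true.

\emph{Information needed.} Suppose that two realizations $D,D'$ have at most $pk/2$ ones in common. The Hamming distances $d_i\le2k$ of their rows then sum to at least $pk$. By Lemma~\ref{lem:known}(b),
\[
\|(D-D')/k\|_\av\ge\frac1{\sqrt2\,pk}\sum_i\sqrt{d_i}\ge\frac{\sum_id_i}{2pk^{3/2}}\ge\tfrac12k^{-1/2}.
\]
For fixed $D'$, the number of common ones is a sum of $k^2$ independent copies of the number $\varphi$ of fixed points of a uniform permutation. We have $\E(1+t)^\varphi=\sum_{r\le q}t^r/r!\le e^t$ for $t\ge0$. With $1+t=q/2$, Markov's inequality shows that the sum exceeds $pk/2$ with probability at most $(2e/q)^{pk/2}$.

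Consequently, any open $\|\cdot\|_\av$-ball of radius $\frac14k^{-1/2}$ contains $D/k$ with at most this probability. From \eqref{eq:close} and Lemma~\ref{lem:known}(c),
\[
I(D_0;\text{data})\ge\tfrac14pk\log(q/(2e))-\log2.
\]

\emph{Information available.} The data are equivalent to $\mathcal MA$ for a surjective linear map $\mathcal M:\R^{p\times p}\to\R^\varrho$ with $\varrho\le pm$. The case $\varrho=0$ is excluded by the last display. The vector $\mathcal MA$ is bounded, and it has a bounded density because of the summand $\mathcal MW_0/2$. Its differential entropy is thus finite. Now $A=X_0/2+\theta A'$, where $A'$ is independent of $X_0$ and distributed as $A$. Therefore
\begin{equation}\label{eq:selfsim}
I(D_0;\mathcal MA)\le I(X_0;\mathcal MA)=\ent(\mathcal MA)-\ent(\theta\mathcal MA')=\varrho\log20.
\end{equation}
Comparing the two bounds gives $m\ge ck\log q$, which proves the claim.
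\end{proof}

Taking $\eps=\eps_0$ and using monotonicity gives $m_{\rm free}(s,\eps)\ge c\log s$ for all $\eps\le\eps_0$ and $s\ge s_0$. This also holds for $\sigma>0$, since a method with exact data can simulate noise.

\subsection{Lower bounds for unit vectors, snapshots and adaptive experiments}

\begin{prop}\label{prop:unit}
If $\sigma=0$, $s\ge s_0$ and $\eps\le\eps_0$, then $m_{\rm unit}(s,\eps)\ge cs$.
\end{prop}

\begin{proof}
Let $p=\lfloor s/2\rfloor$ and $m\le p/2$, and let $A$ be a uniform signed permutation matrix. With probability at least $1/2$, the nonzero entry of row $i$ is not probed. Its sign is then independent of all data. Thus $\E|\wh F_i(\one)-(A\one)_i|\ge1/2$ for every $i$, contradicting \eqref{eq:red}.
\end{proof}

The next result also covers \emph{adaptive} methods, whose experiments may depend on all earlier responses. Its second part concerns the error $\err^*=\frac1s\sum_i\sup\|x_i-\wh x_i\|$, in which each subsystem has its own worst admissible pair.

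\begin{prop}\label{prop:adaptive}
Let $\sigma=0$, $s\ge s_0$ and $\eps\le\eps_0$. Consider a possibly adaptive method with budget $m$, and let the following guarantees refer to all networks satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] If it uses snapshots and $\E\err\le\eps$, then $m\ge cs$.
\item[(b)] If $\E\err^*\le\eps$, then $m\ge cs$.
\item[(c)] If $\E\err\le\eps$, then $m\ge c\min\{s,\eps^{-2}\}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $p=\lfloor s/2\rfloor$. In each case, $A=A_v$ depends linearly on a vector $v$ that is uniform on a cube $[-1,1]^\nu$. Let $\wh v$ in the cube minimize the distance from $A_{\wh v}$ to $\wh F$ in the norm used below. The distance from $A_{\wh v}$ to $A_v$ is at most twice that from $\wh F$ to $A_v$. If the method makes at most $\nu/2$ measurements of $v$, Lemma~\ref{lem:volume} gives $\E|v-\wh v|^2\ge c\nu$. Since the entries of $v-\wh v$ have modulus at most $2$, also $\E\|v-\wh v\|\ge c\nu$.

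(a) Take $\nu=p$ and $A_v=\one v^\top/p$. All rows coincide, so a snapshot gives a single measurement of $v$. If $m\le p/2$, then $\E\|A_v-A_{\wh v}\|_\square=\E\|v-\wh v\|/p\ge c$, contradicting \eqref{eq:red}.

(b) Take $\nu=p^2$, and let $A_v$ have the entries of $v/p$. Use the norm $\frac1p\sum_i\max_w|F_i(w)|$, in which $\wh F-A_v$ has expected size at most $\eps'$. Its value on $A_v-A_{\wh v}$ is $\|v-\wh v\|/p^2$. This gives a contradiction if $m\le p/2$.

(c) We may assume $K=2m\le p$. Take $\nu=pK$ and place the entries of $v/K$ on a cyclic band of width $K$. Let $v_i$ be the part of $v$ in row $i$. As $|v_i-\wh v_i|\le2\sqrt K$, Lemma~\ref{lem:known}(b) gives
\[
\|A_v-A_{\wh v}\|_\av\ge\frac{\sum_i|v_i-\wh v_i|}{\sqrt2\,pK}\ge\frac{|v-\wh v|^2}{2\sqrt2\,pK^{3/2}}.
\]
Taking expectations yields $\eps'\ge cK^{-1/2}$.
\end{proof}

In example (a), a trajectory is determined by its initial state and initial derivative. The bound therefore persists if every snapshot is replaced by a whole trajectory.

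\subsection{Lower bounds for noisy data and for uniform inputs}
We now hide a dense coupling behind a sparse one. The sparse part hardly affects the averaged error, but it masks the dense part in the data. Gaussian perturbations on a random set of coordinates are used for a similar purpose in \cite{KNW}.

Let $p$ be the largest even integer not exceeding $s/2$. Let $v\in\R^p$ have independent uniform signs in its first $p/2$ entries and zeros elsewhere. We take
\[
A=(B_v+H)/8,\qquad B_v=\one v^\top/p,
\]
where $v$, the design and the random matrix $H$ are independent. We require the following property as $p\to\infty$.
\begin{itemize}
\item[(H)] Given their moduli, the entries of $H$ have independent uniform signs. With probability $1-o(1)$, the absolute row and column sums of $H$ are at most $7$ and $\|H\|_F^2\le p/1024$.
\end{itemize}

One such matrix is $H_K$, defined for integers $p^{1/3}\le K\le p/2$ as follows. Each row $i$ independently chooses a uniform $K$-subset $S_i\subset[1:p/2]$ and has independent $\mathcal N(0,K^{-2})$ entries there. By Bernstein's and Markov's inequalities, (H) holds uniformly in $K$, even with row sums at most $1$ and column sums at most $2$. In both applications, $H$ is $H_K$ plus an independent matrix, possibly zero.

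Let $\Omega$ consist of the internal randomness of the method, including the design, and the sets $S_i$. Write $I_\Omega$ for the mutual information between $v$ and the data at a fixed value of $\Omega$.

\begin{lem}\label{lem:plant}
Assume {\rm(H)} and \eqref{eq:red}, with $s\ge s_0$ and $\eps\le\eps_0$. Then $\E[I_\Omega\one_{\mathcal G}]\ge cp$ for every event $\mathcal G$ that is determined by $\Omega$ and has probability at least $0.9$.
\end{lem}

\begin{proof}
Apply Hoeffding's inequality to $w^\top Hw'$ for the $4^p$ pairs of sign vectors. It gives $\|H\|_\square\le2\|H\|_F/\sqrt p$ with probability at least $1-4^pe^{-2p}$. So, with probability $1-o(1)$, we have $A\in\mathcal A_p$ and $\|H\|_\square\le1/16$. By \eqref{eq:red}, the event $\|8\wh F-B_v\|_\square\le1/8$ has probability at least $1-128\eps'-o(1)\ge0.8$. Its conditional probability given $\Omega$ is therefore at least $1/2$ with probability at least $0.6$.

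Since $\|B_v-B_{v'}\|_\square=\|v-v'\|/p$, any two sign vectors whose matrices lie in a ball of radius $1/8$ differ in at most $p/8$ of their $p/2$ entries. Such a ball thus contains $B_v$ with probability at most $e^{-p/16}$. By Lemma~\ref{lem:known}(c), $I_\Omega\ge p/32-\log2$ with probability at least $0.6$.
\end{proof}

We may assume that each sink receives exactly $m$ inputs. Let $u_{ij}\in[-1,1]^m$ list the values of source $j$ in the experiments on sink $i$.

\begin{prop}\label{prop:noise}
Under the assumptions of Theorem~\ref{thm:noise}, $m_{\rm free}(s,\eps)\ge c\mu$.
\end{prop}

\begin{proof}
We already know that $m\ge c\log s$, so we may assume $p\sigma\ge8$. Take $H=H_K$ with $K=\lceil p^{1/3}\sigma^{-2/3}\rceil$. Given $v$ and $\Omega$, the data of the sinks, multiplied by $8$, are independent Gaussian vectors. Their means are $p^{-1}\sum_jv_ju_{ij}$ and their covariances are $\Sigma_i=64\sigma^2\mathrm{Id}+K^{-2}\sum_{j\in S_i}u_{ij}u_{ij}^\top$. Bounding mutual information by the mean relative entropy to the centred Gaussian law gives
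\begin{equation}\label{eq:gauss}
I_\Omega\le\frac1{2p^2}\sum_i\sum_{j\le p/2}u_{ij}^\top\Sigma_i^{-1}u_{ij}.
\end{equation}
In particular, $I_\Omega\le m/\sigma^2$, and Lemma~\ref{lem:plant} gives $m\ge cp\sigma^2$.

To prove $m\ge c(p\sigma)^{2/3}$, we may assume $m\le(p\sigma)^{2/3}\le K^2\sigma^2$. Fix the design and a sink, and drop the index $i$. Put $\Xi_S=K^2\sigma^2\mathrm{Id}+\sum_{j\in S}u_ju_j^\top$, so that $\Sigma\succeq K^{-2}\Xi_S$. Taking a trace shows that $\sum_{j\in S}u_j^\top\Xi_S^{-1}u_j\le m$ for every set $S$.

For $j\notin S$, we have $\lambda=u_j^\top\Xi_S^{-1}u_j\le1$. By the Sherman--Morrison formula,
\[
\lambda\le\frac{2\lambda}{1+\lambda}=2u_j^\top\Xi_{S\cup\{j\}}^{-1}u_j.
\]
If $S$ is a uniform $K$-subset and $j$ is uniform outside it, then $j$ is uniform in $S\cup\{j\}$ given that set. The right-hand side thus has mean at most $2m/(K+1)$. It follows that $\E\sum_{j\le p/2}u_j^\top\Xi_S^{-1}u_j\le m+pm/K\le2pm/K$.

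Now \eqref{eq:gauss} gives $\E I_\Omega\le Km$, and Lemma~\ref{lem:plant} yields $m\ge cp/K\ge c(p\sigma)^{2/3}$.
\end{proof}

To reach the sharp logarithm for uniform inputs, we add larger entries at unknown positions. They form a sparse superposition code with decaying amplitudes, cf.\ \cite{JB}, which we analyse by the soft-covering argument originating in \cite{Wyner}.

\begin{prop}\label{prop:unif}
If $\sigma=0$, $s\ge s_0$ and $\eps\le\eps_0$, then $m_{\rm unif}(s,\eps)\ge c\sqrt{s\log s}$.
\end{prop}

\begin{proof}
Zero inputs carry no information here. We may therefore suppose that each sink receives $m\le c_0\sqrt{p\log p}$ uniform inputs, where $c_0$ is a small absolute constant. Set
\[
k=\lceil\sqrt{p/\log p}\,\rceil,\qquad K=\lceil\sqrt p\log p\rceil,\qquad \tau^2=1/(12K).
\]
Let $Q\ge1$ be minimal with $k4^Q\ge\tau^{-2}$, so that $2^Q\le C\log p$.

\emph{Step 1: the masking matrix.} Among the last $p/2$ columns, fix disjoint \emph{sections}. For each layer $\ell\in[1:Q]$, there are $3k$ sections with $q_\ell=\lfloor p2^{-\ell}/(6k)\rfloor$ columns each. Independently for every row and section, choose one column of the section uniformly and place there $2^{-\ell}/k$ with a uniform sign. Call this matrix $H'$.

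Its absolute row sums are at most $3$, and $\|H'\|_F^2\le p/k$. Its absolute column sums have mean at most $6+o(1)$. By Chernoff's bound, all of them are at most $7$ with probability $1-o(1)$. Thus $H=H_K+H'$ satisfies (H).

\emph{Step 2: reduction to Fisher information.} Let $\mathcal G$ be the event that $\sum_{j\in S_i}u_{ij}u_{ij}^\top\succeq\frac K6\mathrm{Id}$ for all $i$. By Lemma~\ref{lem:known}(d), its probability is $1-o(1)$.

Fix a sink and drop its index. Let $U$ be the matrix with columns $u_j$, $j>p/2$, and let $a$ be the corresponding part of its row of $H'$. Set $Y_r=Ua+\sqrt r\,\tau g$ for $r\in\{1,2\}$, where $g$ is an independent standard Gaussian vector. On $\mathcal G$, the contribution of $H_K$ has covariance $\succeq2\tau^2\mathrm{Id}$. Hence, given $\Omega$, the data of the sink, multiplied by $8$, arise from
\[
Y=p^{-1}\textstyle\sum_{j\le p/2}v_ju_j+Y_2
\]
by adding independent noise.

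Let $\mathcal J$ be the Fisher information matrix of $Y_2$ given $U$. At a fixed value of $\Omega$, the independence of the $v_j$ and Lemma~\ref{lem:shift} give
\[
I(v;Y)\le\sum_{j\le p/2}I\big(v_j;Y\mid(v_{j'})_{j'\ne j}\big)\le\sum_{j\le p/2}\Big(\frac{2u_j^\top\mathcal Ju_j}{p^2}+\frac{2m^2}{p^4\tau^4}\Big).
\]
Here each conditional information was bounded by the mean $\chi^2$-divergence of $Y_2\pm u_j/p$ from $Y_2$. These $u_j$ are independent of $U$, and the sinks are conditionally independent given $(v,\Omega)$. Summing over the sinks yields
\begin{equation}\label{eq:fisher1}
\E[I_\Omega\one_{\mathcal G}]\le\E\operatorname{tr}\mathcal J+o(p).
\end{equation}

\emph{Step 3: removing the conditioning on $U$.} The list of moduli of $a$ is deterministic. Without conditioning, $Y_r$ therefore has independent coordinates with a common law, say that of $\zeta_r$. We have $\ent(Y_2\mid U)\le m\ent(\zeta_2)$ and $\ent(Y_1\mid U)=m\ent(\zeta_1)-I(U;Y_1)$. Applying Lemma~\ref{lem:known}(e) twice gives
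\begin{equation}\label{eq:fisher2}
\tfrac{\tau^2}2\,\E\operatorname{tr}\mathcal J\le\ent(Y_2\mid U)-\ent(Y_1\mid U)\le\tfrac{\tau^2}2\,mJ(\zeta_1)+I(U;Y_1).
\end{equation}
A sum of three independent uniform variables has finite Fisher information, because its density is $C^1$, positive inside its support, and quadratic near the endpoints. By Lemma~\ref{lem:known}(e) and scaling, the contribution of layer $\ell$ to a coordinate has Fisher information at most $Ck4^\ell$. In particular, $J(\zeta_1)\le Ck$.

\emph{Step 4: the data reveal little about $U$.} Order the sections by increasing layer and apply the chain rule to $I(U;Y_1)$. Consider a section in layer $\ell$, with columns $U'$. Its term can only increase if we also reveal the choices and signs in all earlier sections. It is thus at most
\[
I(U';\,t\delta u_{j_*}+Z),\qquad t=2^{-\ell}/k.
\]
Here $j_*$ and $\delta$ are the column and the sign chosen in this section, and $Z$ is the sum of $\tau g$ and all later sections.

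The coordinates of $Z$ are independent with a common density $f$, whose Fisher information is at most $Ck4^\ell$. For $\ell<Q$ this bound comes from layer $\ell+1$, and for $\ell=Q$ from $\tau g$. Let $\bar f=\E f(\cdot-t\upsilon)$, with $\upsilon$ uniform on $[-1,1]$. Jensen's inequality for $1/\bar f$, followed by Lemma~\ref{lem:shift} with shifts of size at most $2t\le\tau$, gives
\[
\kappa:=\E\int\frac{f(y-t\upsilon)^2}{\bar f(y)}\,\mathrm dy\le1+Ct^2k4^\ell+Ct^4\tau^{-4}\le1+C/k.
\]

Given $U'$, the density of $t\delta u_{j_*}+Z$ is the average over the section of the densities $\frac12\sum_\pm f^{\otimes m}(\cdot\pm tu_j)$. These are $q_\ell$ independent random functions with mean $\bar f^{\otimes m}$. The expected $\chi^2$-divergence of their average from this mean is at most $\kappa^m/q_\ell$, and it bounds the mutual information. For small $c_0$, we have $\kappa^m\le p^{Cc_0}\le p^{1/4}$. Hence
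\[
I(U;Y_1)\le3kQ\,p^{1/4}/q_Q\le p^{1/4+o(1)}.
\]

Since $\tau^{-2}=p^{1/2+o(1)}$, the bounds \eqref{eq:fisher1} and \eqref{eq:fisher2} imply $\E[I_\Omega\one_{\mathcal G}]\le Cmk+o(p)\le Cc_0p+o(p)$. For small $c_0$, this contradicts Lemma~\ref{lem:plant}.
\end{proof}

This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:noise}.

\section{Conclusion and outlook}\label{sec:concl}
For networks with bounded total gains and a small fixed tolerance per subsystem, the data requirement of modularized Koopman learning is decided by the choice of experiments. With exact data and non-adaptive designs, unit vectors and snapshots need order $s^2$ experiments, independent uniform inputs need order $s^{3/2}\sqrt{\log s}$, and the optimum is $s\log s$.

Several questions remain open. Theorem~\ref{thm:noise} leaves a factor $\log^2s$. The dependence on $\eps$ is matched only for freely chosen inputs without noise, in the range stated after Theorem~\ref{thm:main}. In that range, Proposition~\ref{prop:adaptive}(c) shows that adaptivity can save at most a factor $\log s$, and we have not determined how much it saves. Finally, our upper bounds concern the estimation error of the generator for a fixed dictionary. They do not cover growing dictionaries or the operator variant of \cite{GSWS}.

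\appendix
\section{Auxiliary results}

\noindent The first lemma collects known facts in the form used above.

\begin{lem}\label{lem:known}
\begin{enumerate}
\item[(a)] {\rm(Sparse recovery, \cite[Theorem 9.13]{FR}.)} Let $U\in\R^{R\times n}$ have independent entries uniform on $[-1,1]$, with $n\ge2$ and $R\ge Ck\log n$. With probability at least $1-e^{-k}$, the following holds for all $a,y,\eta$ with $|Ua-y|\le\eta\sqrt R$. Every minimizer $h$ of $\|h\|$ subject to $|Uh-y|\le\eta\sqrt R$ satisfies $|h-a|\le C(k^{-1/2}\|a-a'\|+\eta)$ for all $a'$ with at most $k$ nonzero entries.
\item[(b)] {\rm(Khintchine's inequality, \cite{Szarek}.)} For a uniform sign vector $w$, we have $|a|/\sqrt2\le\E|\langle a,w\rangle|\le|a|$.
\item[(c)] {\rm(Fano's inequality, i.e., data processing for the indicator of success, cf.\ \cite{CT}.)} Suppose that each ball of radius $r$ contains $V$ with probability at most $\beta$. If some ball of radius $r$ computed from $Y$ contains $V$ with probability at least $1/2$, then $I(V;Y)\ge\frac12\log(1/\beta)-\log2$.
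\item[(d)] {\rm(\cite[Theorem 4.6.1]{Ver}.)} If $u_1,\dots,u_K$ are independent and uniform on $[-1,1]^m$ with $m\le cK$, then $\sum_ju_ju_j^\top\succeq\frac K6\mathrm{Id}$ with probability at least $1-2e^{-cK}$.
\item[(e)] {\rm(Stam's inequality and de Bruijn's identity, cf.\ \cite[Section 17.7]{CT}.)} Adding an independent vector does not increase $J$. A sum of $k$ independent copies of a scalar $Z$ has Fisher information at most $J(Z)/k$. For square-integrable $Z$, an independent standard Gaussian $g$ and $r>0$, we have $\frac{\mathrm d}{\mathrm dr}\ent(Z+\sqrt rg)=\frac12J(Z+\sqrt rg)$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:volume}
Let $v$ be uniform on $[-1,1]^\nu$. Any estimate $\wh v$ computed from at most $\nu/2$ randomized adaptive linear measurements satisfies $\E|v-\wh v|^2\ge\nu/5000$.
\end{lem}

\begin{proof}
We may fix the randomness and assume that exactly $r=\lfloor\nu/2\rfloor$ orthonormal directions are measured, with results $y$. Complete them to an orthonormal basis depending measurably on $y$, and let $z$ be the remaining coordinates of $v$. The map $v\mapsto(y,z)$ is a norm-preserving bijection. It preserves the standard Gaussian measure, under which each new coordinate is conditionally standard normal. Hence it preserves Lebesgue measure.

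If $v$ lies in the cube and $|v-\wh v|\le\sqrt\nu/50$, then $|y|\le\sqrt\nu$, and $z$ lies in a ball of radius $\sqrt\nu/50$ determined by $y$. Comparison with a Gaussian integral shows that a ball of radius $\rho\sqrt\nu$ in $\R^l$ has volume at most $(2\pi\rho^2)^{l/2}e^{\nu/2}$. These $v$ therefore have volume at most $(2\pi e^2/50)^{\nu/2}\le1$, and probability at most $2^{-\nu}\le1/2$.
\end{proof}

\begin{lem}\label{lem:shift}
Let $Z=Z'+\tau g$, with $g$ standard Gaussian and independent of $Z'$, and let $\mathcal J$ be the Fisher information matrix of $Z$. For $|h|\le\tau$,
\[
\chi^2(Z+h\,\|\,Z)\le2h^\top\mathcal Jh+2|h|^4/\tau^4.
\]
\end{lem}

\begin{proof}
Let $f$ be the density of $Z$, and put $\lambda=|h|^2/\tau^2\le1$. Then
\[
f(Z-h)/f(Z)=\E\big[e^{\langle h,g\rangle/\tau-\lambda/2}\mid Z\big].
\]
Write the exponential as $1+\langle h,g\rangle/\tau+\psi$, where $\E\psi^2=e^\lambda-1-\lambda\le\lambda^2$. Since $\E[g/\tau\mid Z]=-\nabla\log f(Z)$, the claim follows from $(a+b)^2\le2a^2+2b^2$ and Jensen's inequality.
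\end{proof}

\end{document}
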